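# Optimal Strategies in Solvency Games over Groups

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single player repeatedly picks one of finitely many distributions, adds a sample from it to his wealth, and tries to reach a target set. Brožek showed that an optimal strategy exists when the wealth is an integer, the distributions are finitely supported, and the target is ruin. We let the wealth range over a countable group, allow arbitrary supports and targets, and ask over which groups optimal strategies always exist. Among finitely generated groups, these are exactly the virtually cyclic ones. If the distributions must share one support, they are exactly the countable groups with no ICC quotient, which for finitely generated groups means polynomial growth. Our general counterexamples use infinite supports. For finitely generated groups that are linear or elementary amenable, both characterisations also hold with finite supports.

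## 1 Introduction

In a Solvency game [1] a single player holds some integer wealth, and in each round picks one of finitely many *actions*. An action is a probability distribution, and a sample from it is added to the wealth. We study the maximizing variant, in which the player, Max, wins if the wealth ever enters a target set $T$. Writing $W$ for this event, the *value* of an initial wealth $s$ is
$$\mathrm{Val}(s):=\sup_\sigma \mathbb P_s^\sigma[W].$$
A strategy $\sigma$ is *optimal* in $s$ if it attains the supremum. Reachability games with infinitely many states need not have optimal strategies. It may always pay to postpone a decisive move, although postponing it forever loses.

Brožek [2] proved that Max has optimal strategies in every reachability game in which
$$\text{the set of all values has no accumulation point other than }0.\tag{$*$}$$
He deduced that they exist in Solvency games with finitely supported actions and the ruin target $T=\{n\mid n\le0\}$.

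Is this a property of ruin, of one-dimensional wealth, or merely of having the same actions everywhere? To separate these explanations, we allow any target and let the wealth lie in any countable group $\Gamma$. For instance, $\mathbb Z^d$ describes $d$ currencies. *Over which groups does Max always have an optimal strategy?*

We first consider *common-support* games, in which all actions have the same support. Here Max chooses the odds, but not the possible outcomes. A group is *ICC* if it is non-trivial and each of its non-identity elements has infinitely many conjugates.

**Theorem 1.** *Let $\Gamma$ be a countable group. Max has an optimal strategy in every state of every common-support Solvency game over $\Gamma$ iff $\Gamma$ has no ICC quotient. For finitely generated $\Gamma$, this holds iff $\Gamma$ is virtually nilpotent.*

By Gromov's theorem [8], the existence of optimal strategies in these games thus characterises polynomial growth among finitely generated groups.

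Condition $(*)$ cannot explain Theorem 1. Over $\mathbb Z^2$, let the coordinates move independently, by $+1$ with probability $2/3$ and by $-1$ otherwise, and let the target be ruin in either coordinate. The values $1-(1-2^{-i})(1-2^{-j})$ accumulate at every $2^{-i}$ with $i\ge1$. What survives is a version of $(*)$ along runs. In the games covered by the positive half of Theorem 1, either Max wins almost surely, or the values of the visited states tend to $0$ almost surely under every strategy.

Without a common support, the class of groups is much smaller.

**Theorem 2.** *Let $\Gamma$ be a finitely generated group. Max has an optimal strategy in every state of every Solvency game over $\Gamma$ iff $\Gamma$ is virtually cyclic, i.e., has a cyclic subgroup of finite index.*

With one currency, therefore, Brožek's result extends to all targets and all supports. With two currencies it fails already for ruin and finite supports (Example 1).

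Both theorems allow infinitely supported actions, and our general counterexample uses them. Corollary 1 shows that finite supports suffice for finitely generated linear or elementary amenable groups.

**Related work and open questions.** Solvency games were introduced in [1] with a player who minimizes the probability of ruin. Optimal strategies then exist, and recent work studies their structure [9]. The memory needed by optimal strategies in countable reachability games, when they exist, is studied in [11]. We know of no existence result for maximizing Solvency games that goes beyond [2].

The groups of Theorem 1 are known from the theory of uncontrolled random walks. They are the Choquet–Deny groups, on which every non-degenerate random walk has only constant bounded harmonic functions. Jaworski [10] proved one direction of this, and Frisch, Hartman, Tamuz and Vahidi Ferdowsi [7] the other. Theorem 1 does not restate their result, since a game with one action trivially has an optimal strategy.

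We do borrow tools from that theory. Lemma 3 applies a classical proof of the Choquet–Deny theorem (see [14]) to the Bellman equation. Section 4.1 uses the switching elements and heavy-tailed records of [7]; reading the records off the current position is developed further in [6]. The part specific to games is the design of two actions and a target for which every strategy is suboptimal. Section 4.2 uses Mineka's coupling [12].

We leave two questions open. Do the theorems hold with finite supports for all finitely generated groups, in particular for those of intermediate growth? And what happens when Max alternates with an opponent? Brožek's criterion covers two players, whereas all our results concern one.

**Outline of the paper.** Section 2 gives definitions and known facts. Section 3 proves the positive half of Theorem 1. Section 4 completes the proofs of both theorems, and Section 5 treats finite supports.

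## 2 Preliminaries

**Definition 1.** A *Solvency game* over a countable group $\Gamma$ consists of a finite non-empty set $A$ of probability distributions on $\Gamma$, the *actions*, and a *target* $T\subseteq\Gamma$. In a *state* $x\in\Gamma$, Max chooses $\mu\in A$, a *step* $g$ is sampled from $\mu$, and the next state is $xg$.

This is a reachability game in the sense of [2], with stochastic states $\Gamma\times A$ and without Player Min. Strategies may randomise and may depend on the *history* of states and actions. We write $X_n$ for the state after $n$ steps, so that $W=\{\exists n: X_n\in T\}$. Runs continue after visiting $T$.

Let $P$ be the monoid generated by the supports of the actions. For bounded $f:\Gamma\to\mathbb R$, put
$$\mu f(x):=\sum_g\mu(g)f(xg),\qquad \mathcal Bf(x):=\max_{\mu\in A}\mu f(x).$$

### 2.1 Technical Assumptions

Let $\Lambda$ be the subgroup generated by $P$. A run from $s$ stays in $s\Lambda$. Multiplying on the left by $s^{-1}$ gives an equivalent game over $\Lambda$, with initial state $1$. Both classes of groups in our theorems are closed under subgroups (see Fact 2). When proving that optimal strategies exist, we may therefore make the following assumption.

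**Assumption 1.** *The monoid $P$ generates $\Gamma$ as a group, and the initial state is $1$.*

Conversely, a counterexample over a subgroup of $\Gamma$ is also one over $\Gamma$.

### 2.2 Known Results for Games and Groups

**Fact 1** (cf. [2, Fact 1]). *$\mathrm{Val}$ is the least function $f:\Gamma\to[0,1]$ with $f=1$ on $T$ and $f\ge\mathcal Bf$. Outside $T$ we have $\mathrm{Val}=\mathcal B\,\mathrm{Val}$.*

Under every strategy, $\mathrm{Val}(X_n)$ is thus a bounded supermartingale, and converges almost surely. Iterating the inequality $\mathrm{Val}(x)\ge\mu(g)\mathrm{Val}(xg)$ gives, for each $p\in P$, a constant $\kappa_p>0$ such that
$$\mathrm{Val}(x)\ge\kappa_p\mathrm{Val}(xp)\quad\text{for all }x.\tag{1}$$

An action $\mu$ is *value-preserving* in $x\notin T$ if $\mu\mathrm{Val}(x)=\mathrm{Val}(x)$. Every such $x$ has one. A strategy is value-preserving if it uses only such actions outside $T$. In that case $\mathrm{Val}(X_n)$, stopped on entering $T$, is a martingale, so (cf. [4])
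$$\mathrm{Val}(s)=\mathbb P_s^\sigma[W]+\mathbb E_s^\sigma\big[\mathbf 1_{\neg W}\lim_n\mathrm{Val}(X_n)\big].\tag{2}$$

If $\sigma$ is optimal, then so is its continuation after any history that has positive probability and avoids $T$. Otherwise, replacing the continuation would improve $\sigma$. In particular, $\sigma$ uses only value-preserving actions after such histories.

We also need a standard restarting argument.

**Lemma 1.** *If $\inf_x\mathrm{Val}(x)>0$, then Max can win almost surely from every state.*

*Proof.* Let $\gamma$ be the infimum. For each $x$, fix a strategy and a number $n_x$ such that $T$ is reached from $x$ within $n_x$ steps with probability at least $\gamma/2$. Follow this strategy for $n_x$ steps, then restart from the current state. The first $k$ attempts all fail with probability at most $(1-\gamma/2)^k$. ∎

From group theory we use two facts.

**Fact 2** ([5]; see [7, Section 1]). *The class of groups without ICC quotients is closed under subgroups and quotients. Its finitely generated members are exactly the finitely generated virtually nilpotent groups. In particular, they have polynomial growth.*

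**Fact 3** ([13]). *No group is a union of finitely many cosets of subgroups of infinite index.*

The following game shows how optimal strategies can fail to exist.

**Example 1.** Let $\Gamma=\mathbb Z^2$ and $T=\{(i,j)\mid i\le0\text{ or }j\le0\}$. There are two actions:
$$\mu(1,0)=\tfrac23,\quad\mu(-1,0)=\tfrac13,\qquad\nu(1,1)=\tfrac23,\quad\nu(1,-1)=\tfrac13.$$
Put $f=1$ on $T$, and $f(i,j)=1-(1-2^{-i})(1-2^{-j})$ elsewhere. Outside $T$ we have $\mu f=f$ and $\nu f(i,j)=f(i+1,j)<f(i,j)$. Hence $\mathrm{Val}\le f$.

Playing $\mu$ for $N$ steps and $\nu$ afterwards wins with a probability that tends to $f(i,j)$ as $N\to\infty$. So $\mathrm{Val}=f$, and an optimal strategy could use only $\mu$ before reaching $T$. That wins with probability $2^{-i}<f(i,j)$. No state outside $T$ has an optimal strategy.

## 3 Groups without ICC Quotients

**Proposition 1.** *Let $\Gamma$ have no ICC quotient, and consider a common-support game over $\Gamma$ satisfying Assumption 1. Either Max can win almost surely, or $\mathrm{Val}(X_n)\to0$ almost surely under every strategy. In the latter case, every value-preserving strategy is optimal.*

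The hypotheses of the proposition are in force throughout this section. We first show that $P$ contains a translate of every finite set. We use this to prove that the bounded fixed points of $\mathcal B$ are constant, and then apply that to $\lim_n\mathcal B^n\mathrm{Val}$.

**Lemma 2.** *For every finite $F\subseteq\Gamma$ there is $p\in P$ with $Fp\subseteq P$.*

*Proof.* Let $p,q\in P$. The group $\langle p,q\rangle$ has polynomial growth by Fact 2. Hence two different words of equal length in the letters $p,q$ have the same product. Cancelling their common prefix gives $pp'=qq'$ with $p',q'\in P$, that is, $q^{-1}p=q'p'^{-1}$.

Thus $P^{-1}P\subseteq PP^{-1}$. It follows that $PP^{-1}$ is a group, and so equals $\Gamma$. This settles the case $|F|=1$. For the induction step, suppose $Fp\subseteq P$ and let $g\in\Gamma$. Choose $p'\in P$ with $gpp'\in P$. Then $(F\cup\{g\})pp'\subseteq P$. ∎

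**Lemma 3.** *Every bounded $u:\Gamma\to\mathbb R$ with $\mathcal Bu=u$ is constant.*

*Proof.* The set $N=\{g\mid u(xgy)=u(xy)\text{ for all }x,y\}$ is a normal subgroup. The function $u$, the actions and all hypotheses pass to $\Gamma/N$. We may therefore assume that $N$ is trivial, and must show that $\Gamma$ is trivial.

We claim that if $g$ has a finite conjugacy class $C$, then $u(gx)\le u(x)$ for all $x$. Put
$$v(x):=u(gx)-u(x),\qquad M:=\sup v,\qquad d:=M-v\ge0.$$
Given $x$, choose an action $\mu$ with $\mu u(gx)=u(gx)$. Since $\mu u(x)\le u(x)$, we get $\mu v(x)\ge v(x)$, that is, $\mu d(x)\le d(x)$. For every $t$ in the common support, this gives
$$d(xt)\le d(x)\big/\min_{\mu\in A}\mu(t).$$
By iteration, each $q\in P$ has a constant $K_q$ with $d(xq)\le K_qd(x)$ for all $x$.

Fix $n\ge1$, and let $F=\{h^k\mid h\in C,\ 0\le k<n\}$. Take $p$ from Lemma 2, and put $K=\max_{q\in Fp}K_q$. For every $x$ and every $0\le k<n$, we have $g^kxp=x(x^{-1}gx)^kp\in xFp$. Therefore
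$$2\sup|u|\ \ge\ u(g^nxp)-u(xp)\ =\ \sum_{k<n}v(g^kxp)\ \ge\ n\big(M-Kd(x)\big).$$
The constant $K$ does not depend on $x$, and $\inf d=0$. So $nM\le2\sup|u|$ for every $n$, which gives $M\le0$ and proves the claim.

Suppose that $\Gamma$ is non-trivial. It is not ICC, so some $g\ne1$ has a finite conjugacy class. Apply the claim to the conjugates of $g$ and to their inverses. We obtain $u(xgy)=u((xgx^{-1})xy)=u(xy)$ for all $x,y$. Thus $g\in N$, a contradiction. ∎

*Proof of Proposition 1.* By Fact 1, the functions $\mathcal B^n\mathrm{Val}$ decrease to some $u\ge0$. As $A$ is finite, dominated convergence gives $\mathcal Bu=u$. By Lemma 3, $u$ is constant.

If $u>0$, then Lemma 1 applies, because $\mathrm{Val}\ge u$. If $u=0$, then every strategy $\sigma$ satisfies
$$\mathbb E_1^\sigma[\mathrm{Val}(X_n)]\le\mathcal B^n\mathrm{Val}(1)\to0.$$
Hence $\lim_n\mathrm{Val}(X_n)=0$ almost surely, and the last assertion follows from (2). ∎

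## 4 General Groups

### 4.1 Proof of Theorem 1

It remains to construct a counterexample over every group with an ICC quotient.

**Proposition 2.** *Let a countable group $\Gamma$ have an ICC quotient. Then some Solvency game over $\Gamma$ has two actions, both with support $\Gamma$, and a target $T\ne\Gamma$, such that Max has no optimal strategy in any state outside $T$.*

Each step will have a random level. With high probability, the current state will determine the types of all past steps whose level set a record. A record set by the first action is harmless. The first record set by the second action decides the game, and the risk of losing is small when its level is high. Waiting carries a risk too, but a much smaller one.

Fix a homomorphism $\varphi$ from $\Gamma$ onto an ICC group $Q$. The next lemma provides the switching elements of [7].

**Lemma 4.** *For all finite $B,E\subseteq Q$ there is $g\in Q$ such that $(y,y')\mapsto ygy'$ is injective on $B\times B$ and takes no value in $E$.*

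*Proof.* An equality $ygy'=zgz'$ with $(y,y')\ne(z,z')$ forces $y\ne z$ and $g^{-1}(z^{-1}y)g=z'y'^{-1}$. Its solutions $g$, if any, form a coset of the centraliser of $z^{-1}y$. This centraliser has infinite index, because $Q$ is ICC. The condition on $E$ excludes finitely many elements, and these are cosets of the trivial subgroup. Fact 3 applies. ∎

**The target.** Enumerate $Q=\{e_2,e_3,\dots\}$. We choose $a_j,b_j,c_j\in Q$ for $j\ge2$ recursively. Let $B_j$ be the finite set of products of at most $j^3$ factors from $\{a_i,b_i,c_i,e_i\mid 2\le i<j\}$, including the empty product. Using Lemma 4 three times for each $j$, we arrange that all the products
$$y\,t_j\,y'\qquad\big(j\ge2,\ \ t\in\{a,b,c\},\ \ y,y'\in B_j\big)$$
are pairwise distinct and different from $1$. Let $D_j$ be the set of those with index $j$.

Some elements of $Q$ now receive a *code*, which is a word over $\{a,b,c\}$. The code of $1$ is empty. Let $x=yt_jy'\in D_j$. If $y\in\{1\}\cup\bigcup_{i<j}D_i$ and $y$ has a code, then the code of $x$ is that of $y$ followed by $t$. We set
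$$T:=\{x\in\Gamma\mid\varphi(x)\text{ has a code of the form }a^kb,\ k\ge0\}.$$

**The actions.** A step of either action, $\mu$ or $\nu$, is sampled in three stages.

1. Draw a *level* $J\ge2$, with $\mathbb P[J>j]=1/j$ for all $j\ge1$.
2. Draw a *type* $t$. With probability $1/J$ it is $e$. Otherwise, under $\mu$ it is $a$, while under $\nu$ it is $c$ with probability $J^{-1/2}$ and $b$ with the remaining probability.
3. Draw the step from a fixed distribution with support $\varphi^{-1}(t_J)$.

Both actions have support $\Gamma$, because of the type $e$. For the analysis we label each step with its level and type. Strategies do not use the labels. The level of a step is independent of the past and of the chosen action, and
$$\mathbb P[J=j\mid J\ge j]=1/j.\tag{3}$$

Put $m=10^6$, and start in a state $s\in\varphi^{-1}(a_m)$. We regard $s$ as the result of a step number $0$ from the identity, of level $m$ and type $a$.

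A step is a *record* if its level exceeds all earlier levels. Almost every run has infinitely many records. A record of level $j$ is *faulty* if at least one of the following holds:

- its type is $e$;
- the next step of level at least $j$ has level exactly $j$;
- none of the next $j^2$ steps has level at least $j$.

A run is *regular* if it has no faulty record.

**Lemma 5.** *In a regular run, the code of $\varphi(X_n)$ is the sequence of types of the records up to step $n$.*

*Proof.* We show by induction on the number of records that the claim holds and that $\varphi(X_n)\in D_j$, where $j$ is the level of the last record. Let $t$ be the type of that record.

By regularity, all other steps so far have levels below $j$, and the total number of steps is at most $\sum_{i\le j}i^2\le j^3$. So $\varphi(X_n)=yt_jy'$ with $y,y'\in B_j$, where $y$ is the image of the state just before the record. Either $y=1$ and the record is step $0$, or the inductive hypothesis applies to $y$. The definition of the code gives the claim. ∎

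A *checkpoint of level $i$* is a labelled history that ends with a record of level $i$, in which all records have type $a$, and in which no record before the last one is faulty. Step $0$ alone is a checkpoint of level $m$. By the proof of Lemma 5, a checkpoint does not visit $T$.

**Lemma 6.** *After a checkpoint of level $i$, the run is irregular with probability at most $5/i$, under every strategy. The last state of the checkpoint has value at least $1-5/i$.*

*Proof.* For $j>i$, a record of level $j$ occurs iff the first step of level at least $j$ has level $j$. By (3), this has probability $1/j$.

Given such a record, each of the three faults has probability at most $1/j$. For the second fault this is (3), and for the third it follows from $(1-1/j)^{j^2}\le1/j$. The last record of the checkpoint can have only the second and third faults. The probability of irregularity is thus at most
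$$\frac2i+\sum_{j>i}\frac3{j^2}\le\frac5i.$$

Now play $\mu$ for $N$ steps and $\nu$ afterwards. By Lemma 5, a regular run visits $T$ unless the first record after these $N$ steps has type $c$. The level of that record exceeds the first $N$ levels, whose maximum tends to infinity almost surely. So the probability of type $c$ tends to $0$ as $N\to\infty$. ∎

*Proof of Proposition 2.* Suppose that $\sigma$ is optimal in $s$. Consider a checkpoint of level $i$ that has positive probability under $\sigma$, and condition on it. The continuation of $\sigma$ is optimal, so by Lemma 6 it loses with probability at most $5/i$.

Let $p$ be the probability that the next record is produced by $\nu$. Let $F_n$ be the event that the $n$-th further step uses $\nu$ and that none of the preceding $n-1$ further steps is a record. The level of the $n$-th step is independent of $F_n$, so $p=\sum_n\mathbb P[F_n]/i$.

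Since $\mathbb P[i<J\le2i]=1/(2i)$, the next record has type $c$ with probability at least
$$\sum_n\mathbb P[F_n]\cdot\frac1{2i}\cdot\frac12\cdot\frac1{\sqrt{2i}}\ \ge\ \frac p{6\sqrt i}.$$
By Lemma 5, a regular run in which this happens never visits $T$. Hence $p/(6\sqrt i)-5/i\le5/i$, that is,
$$p\le60/\sqrt i.\tag{4}$$

We now drop the conditioning. Every regular winning run has a checkpoint whose next record is produced by $\nu$. For $j>m$, the checkpoints of level $j$ are mutually exclusive and have total probability at most $1/j$. By Lemma 6 and (4),
$$\mathbb P_s^\sigma[W]\le\frac5m+\frac{60}{\sqrt m}+\sum_{j>m}\frac{60}{j^{3/2}}\le\frac5m+\frac{180}{\sqrt m}<\frac15.$$
But $\mathrm{Val}(s)\ge1-5/m$, a contradiction.

Finally, $s\notin T$, and from any state the first step leads to $s$ with positive probability. An optimal strategy in a state outside $T$ would therefore yield one in $s$. ∎

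Theorem 1 follows from Propositions 1 and 2, Section 2.1, and Fact 2.

### 4.2 Proof of Theorem 2

Let $\Gamma$ be virtually cyclic, and fix a game over it satisfying Assumption 1. Let $\sigma$ be the memoryless strategy that chooses uniformly among the value-preserving actions outside $T$, and plays a fixed action in $T$.

We assume that $\sigma$ is not optimal in $1$, and show that Max can then win almost surely by another strategy. By (2), there is $\gamma>0$ such that the event
$$E:=\neg W\wedge\lim_n\mathrm{Val}(X_n)>\gamma$$
has positive probability under $\mathbb P:=\mathbb P_1^\sigma$.

**Lemma 7.** *Almost every run in $E$ visits infinitely many states.*

*Proof.* Under $\sigma$, the states form a Markov chain. For almost every run, the set $C$ of states visited infinitely often is closed under the transitions of this chain. Suppose that such a run lies in $E$ and visits only finitely many states. Then $C$ is finite, non-empty and disjoint from $T$, and $\mathrm{Val}$ equals a constant $\gamma'>\gamma$ on $C$.

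All value-preserving actions in states of $C$ keep the run in $C$. Choose $0<\varepsilon<\gamma'$ such that $\mu\mathrm{Val}(x)\le\gamma'-\varepsilon$ whenever $x\in C$ and $\mu$ is not value-preserving in $x$. Then $f=\mathrm{Val}-\varepsilon\mathbf 1_C$ equals $1$ on $T$ and satisfies $f\ge\mathcal Bf$. This contradicts Fact 1. ∎

In particular $\Gamma$ is infinite, so it has an infinite cyclic normal subgroup $\langle z\rangle$ of finite index. Every conjugate of $z$ is $z$ or $z^{-1}$, and each $\langle z^d\rangle$ with $d\ge1$ is normal of finite index. The monoid $P$ meets every coset of $\langle z^d\rangle$, because a submonoid of a finite group is a subgroup.

The next two lemmas bound the value from below on one of these subgroups.

**Lemma 8.** *Suppose that, with positive probability, $E$ holds and an action of infinite support is played infinitely often. Then $\inf_{j\in d\mathbb Z}\mathrm{Val}(z^j)>0$ for some $d\ge1$.*

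*Proof.* Since $A$ is finite, there is an action $\mu$ of infinite support such that the event $E'$, that $E$ holds and $\mu$ is played infinitely often, has positive probability. The support of $\mu$ contains two elements of one coset of $\langle z\rangle$, say $g$ and $g'=z^dg$ with $d\ge1$. Let $\eta=\min\{\mu(g),\mu(g')\}$.

Fix $j\in d\mathbb Z$. We couple the run $X$ with a process $Y_n=z^{K_n}X_n$, where $K_0=j$. The two processes take the same step, except when $\mu$ is played and $K_n\ne0$. In that case their steps are $(g,g')$ with probability $\eta$, are $(g',g)$ with probability $\eta$, and are otherwise equal, in such a way that both have distribution $\mu$.

In each such round, $K_n$ changes by $+d$ and by $-d$ with probability $\eta$ each. So $K_n$ is an integer martingale that never changes sign, and it is almost surely eventually constant. Almost surely on $E'$, this constant is $0$, since otherwise $K_n$ would change infinitely often.

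Given the joint past and the chosen action, the step of $Y$ is distributed according to that action. Hence $\mathrm{Val}(Y_n)$ is a supermartingale. Since $Y_n=X_n$ eventually on $E'$, we get $\mathrm{Val}(z^j)\ge\gamma\,\mathbb P[E']$. ∎

**Lemma 9.** *Suppose that almost every run in $E$ eventually uses only finitely supported actions. Then $\inf_{j\in\mathbb Z}\mathrm{Val}(z^j)>0$.*

*Proof.* Fix representatives of the cosets of $\langle z\rangle$. Write each state as $x=z^{\ell(x)}r$ with $r$ a representative, and call $\ell(x)$ its *height*. Then $\ell(z^jx)=\ell(x)+j$. For fixed $g$, the difference $\ell(xg)-\ell(x)$ depends only on $r$, so it is bounded.

By Lemma 7, the heights are unbounded on almost every run in $E$. Replacing $z$ by $z^{-1}$ if necessary, we may assume that
$$E':=E\wedge\sup_n\ell(X_n)=\infty$$
has positive probability.

Fix one run in $E'$ that eventually uses only finitely supported actions. It has a suffix $\omega$ along which all values exceed $\gamma$, and each step changes the height by at most some constant $L$. Let $t_0$ be the initial height of $\omega$. For every $t\ge t_0$, some state of $\omega$ has height in $[t,t+L]$. We show that $\omega$ can be reached, with probability bounded below, from all states of height at least $t_0$.

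Among the states of $\omega$ there are two in the same coset of $\langle z\rangle$, with the later one higher. So $P$ contains a conjugate of $z^k$ for some $k\ge1$.

In fact $P$ contains all conjugates of $z^k$. This is clear if $z$ is central. Otherwise some $g\in P$ satisfies $g^{-1}zg=z^{-1}$. A positive power of $g$ lies in $\langle z\rangle$. Conjugation by $g$ both fixes and inverts this power, so it equals $1$. Hence $g^{-1}\in P$, and $P$ contains both $z^k$ and $z^{-k}$.

Choose a finite $F\subseteq P$ meeting all cosets of $\langle z^k\rangle$, and $H\ge0$ with $\ell(xg)\le\ell(x)+H$ for all $x\in\Gamma$ and $g\in F$. Given $x$ with $\ell(x)\ge t_0$, pick a state $y$ of $\omega$ with
$$H\le\ell(y)-\ell(x)\le H+L.\tag{5}$$
We can write $y=z^{ki}xg$ with $g\in F$ and $i\in\mathbb Z$. Here $ki=\ell(y)-\ell(xg)\ge0$. Consequently
$$x^{-1}y=(x^{-1}z^kx)^ig\in P.$$
By (5), only finitely many elements arise as $x^{-1}y$. So (1) gives a constant $\gamma'>0$ such that $\mathrm{Val}(x)\ge\gamma'$ whenever $\ell(x)\ge t_0$.

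Finally, for any $j\in\mathbb Z$, the process $z^jX_n$ is a play from $z^j$ under a translate of $\sigma$. On $E'$ it reaches a height of at least $t_0$. Optional stopping gives $\mathrm{Val}(z^j)\ge\gamma'\,\mathbb P[E']$. ∎

*Proof of Theorem 2.* Let $\Gamma$ be virtually cyclic. If $\sigma$ is not optimal, then Lemma 8 or Lemma 9 bounds the value away from $0$ on some $\langle z^d\rangle$. A finite subset of $P$ meets all cosets of this subgroup, so (1) yields $\inf_x\mathrm{Val}(x)>0$. Lemma 1 then gives an optimal strategy.

Conversely, let $\Gamma$ be finitely generated and not virtually cyclic. If it is not virtually nilpotent, apply Theorem 1. Otherwise it has a torsion-free nilpotent subgroup $N$ of finite index, and $N$ is not cyclic. If $N$ is abelian, it contains $\mathbb Z^2$. If not, a non-trivial central element and a non-central element generate $\mathbb Z^2$, because the quotient of $N$ by its centre is torsion-free. In both cases Example 1 applies. ∎

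## 5 Finitely Supported Games

The actions in [1, 2] have finite supports. The positive results above cover this case, and Example 1 is of this kind. For many groups, Proposition 2 can also be replaced by a finitely supported game. We adapt [2, Example 2] so that the two actions share their support.

**Example 2.** Let $\Gamma$ contain a free monoid on two generators. Its four words of length two freely generate a monoid $M$. Call them $g_{\alpha,\beta}$, for $\alpha,\beta\in\{-1,+1\}$.

Both actions draw $\alpha$ and $\beta$ independently and take the step $g_{\alpha,\beta}$. The probability of $\alpha=+1$ is always $2/3$. The probability of $\beta=+1$ is $2/3$ under $\mu$ and $1/3$ under $\nu$.

Two counters start at $1$, and each step adds $\alpha$ to the first and $\beta$ to the second. Consider the first moment, if any, at which some counter is $0$. If the first counter is $0$ then, Max wins. Otherwise he wins iff the next step has $\alpha=+1$.

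A run from the identity stays in $M$, and its current state determines all past steps. So these rules define a target $T\subseteq M$. In Section 5.1 we show that Max has no optimal strategy in the identity.

**Corollary 1.** *Let $\Gamma$ be finitely generated, and linear or elementary amenable. Consider only Solvency games over $\Gamma$ whose actions have finite supports.*

1. *Max has optimal strategies in all states of all such games iff $\Gamma$ is virtually cyclic.*
2. *He has them in all states of all such common-support games iff $\Gamma$ is virtually nilpotent.*

*Proof.* By Chou [3], a finitely generated elementary amenable group is virtually nilpotent or contains a free monoid on two generators. By Tits [15], a finitely generated linear group is virtually solvable, hence elementary amenable, or contains a free group of rank two. So Example 2 applies whenever $\Gamma$ is not virtually nilpotent. The remaining cases follow from Theorems 1 and 2 and from Example 1, as in the proof of Theorem 2. ∎

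### 5.1 Analysis of Example 2

Let $q(i,j)$ be the probability, under $\mu$ and from counter values $(i,j)$, that the first counter reaches $0$ and does so no later than the second. Thus $q(0,j)=1$ for $j\ge0$, and $q(i,0)=0$ for $i\ge1$.

For $i\ge1$ and $j\ge0$ we have $q(i,j+1)>q(i,j)$. Indeed, every sequence of steps that counts for $q(i,j)$ also counts for $q(i,j+1)$. The sequence of $j$ steps $g_{+1,-1}$ followed by $i+j$ steps $g_{-1,+1}$ counts only for the latter.

Consider a state in which both counters have stayed positive and now equal $(i,j)$. We claim that its value is
$$f(i,j):=\tfrac23+\tfrac13\,q(i,j).$$
The formula gives the correct winning probabilities, $1$ and $2/3$, at the moment when a counter first becomes $0$. While both counters are positive we have $\mu f=f$, and the strict monotonicity of $q$ gives $\nu f<f$. So $f$ is an upper bound, by Fact 1.

If Max plays $\mu$ for $N$ steps and $\nu$ afterwards, some counter reaches $0$ almost surely. He then wins with probability at least $\frac23+\frac13q_N$, where $q_N$ is the probability that the event defining $q(i,j)$ occurs within $N$ steps. Since $q_N\to q(i,j)$, the claim follows.

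An optimal strategy must therefore play $\mu$ as long as both counters are positive. From $(1,1)$, both then stay positive forever with probability $1/4$. Such a strategy wins with probability
$$q(1,1)+\tfrac23\big(\tfrac34-q(1,1)\big)=f(1,1)-\tfrac16,$$
so no strategy is optimal.
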